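# The Price of Programmatic Strategies

Claude

*Autonomous unpublished manuscript*

### Exponential Lower Bounds for Guards with Arithmetic and Rounding

**Abstract.** Batz, Biskup, Katoen, and Winkler resolve the nondeterminism of a loop-free probabilistic program optimally by inserting weakest preexpectations into its guards. The guards can grow exponentially. We prove that this is unavoidable when variables are unbounded and guards use the four arithmetic operations, rounding, comparisons, and arbitrary rational constants. Subterms may be shared, and no complexity-theoretic assumption is needed. For one program of size $O(n)$, the cheapest optimal guard performs exactly $2^n-1$ roundings, while the existing transformation performs $2^n$. For another, every strategy with $r$ roundings wins with probability at most $(2r+2)/2^n$ on some input that can be won surely, even with memory and randomization. Both bounds follow from lifting theorems that turn arithmetic on two integers into queries about digits.

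## 1 Introduction

A *determinization* strengthens the guards of a program until each nondeterministic choice has only one enabled branch. It is a strategy written as a program. Batz et al. [2024] construct optimal determinizations of all loop-free probabilistic programs: the new guards compare the weakest preexpectations of the competing branches.

A weakest preexpectation has one term per execution path, so the result can be exponentially large. This might be an artifact of the construction. A better guard could share subterms, exploit algebraic identities, or process many numbers packed into one integer. We therefore ask:

> *Does every loop-free program have a good strategy of polynomial size, if the strategy may use the same arithmetic as the program and its specification?*

For arithmetic with rounding, which includes integer division and congruences, the answer is no.

*Betting on a Random Digit.* Let $\operatorname{up}(t)=1$ if $t-\lfloor t\rfloor\ge\frac12$, and $\operatorname{up}(t)=0$ otherwise. Consider the following loop-free programs, where `repeat` abbreviates $n$ copies of its body.

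```
Bet_n:     if true → {b := 1} □ true → {b := 0};
           x := x/z;
           repeat n times:
               {x := x/z} [1/2] {skip};
               z := z·z

Search_n:  x := x/z;  x' := x'/z;
           repeat n times:
               if true → {x := x/z; x' := x'/z} □ true → {skip};
               z := z·z
```

Each run divides $x$ by the $k$-th power of the initial $z$. The $2^n$ ways through the repetition correspond bijectively to $k\in\{1,\dots,2^n\}$.

In $\mathit{Bet}_n$, the player commits to $b$, then $k$ is drawn uniformly, and the player wins if finally $b=\operatorname{up}(x)$. One of the two bets wins with probability at least $\frac12$. The guard of Batz et al. finds it by inspecting all $2^n$ quotients. We show that exactly one inspection can be saved.

In $\mathit{Search}_n$, the player chooses $k$ and wins if finally $\operatorname{up}(x)=\operatorname{up}(x')=1$. We show that no strategy substantially improves on trying exponents at random.

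*The Difficulty.* The winning condition is an explicit formula, and the guard sees the entire input. Moreover, arithmetic with rounding is powerful. At unit cost it decides NP in polynomial time [Schönhage 1979], and with large constants it evaluates any finite table in constant time (Section 6.4). A lower bound must exclude all such shortcuts.

*Contributions.* For the guard language of Section 2.2, we prove the following.

- **Two lifting theorems.** On suitable integers, a randomized computation learns at most one parity of digit tests per rounding (Theorem 4.1). A deterministic computation learns at most one digit test, which is exact (Theorem 5.1).
- **The exact price of a determinization.** An optimal guard for $\mathit{Bet}_n$ needs $2^n-1$ roundings. Any constant positive winning guarantee needs $\Omega(2^n)$ (Theorem 6.1).
- **A bound for general strategies.** For $\mathit{Search}_n$, an $\Omega(2^n)$ bound survives memory and randomization (Theorem 6.4).
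- **A bound for invariants.** For one fixed terminating loop with counter $n$, invariants that certify a constant positive bound need $\Omega(2^n)$ roundings (Corollary 6.5).

*Limitations and Assumptions.* We count operations on unbounded numbers, not bit operations. For each $n$, a guard must finish within a number of steps independent of the other inputs. The hard inputs are large integers that depend on the guard. Irrational constants may occur in comparisons, but not inside a rounding. Powers with variable exponents are excluded. Section 6.4 shows that the bounds fail if inputs are bounded or such powers are allowed.

*Paper Structure.* Section 2 fixes the model, and Section 3 gives an overview. Sections 4 and 5 prove the lifting theorems, which Section 6 applies to programs. Section 7 discusses related work, and Section 8 concludes. Three lemmas are proved in Appendix A.

## 2 Programs, Guards, and Their Cost

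### 2.1 Weakest Preexpectations and Determinizations

We use pGCL [McIver and Morgan 2005] as presented by Batz et al. [2024], with variables in $\mathbb Q_{\ge0}$ and the convention $t/0=0$. The bracket $[\varphi]$ is $1$ if $\varphi$ holds and $0$ otherwise.

For a postexpectation $f$, the function $\mathsf{awp}[\![C]\!](f)$ maps each initial state to the maximal expected final value of $f$. For programs without nondeterminism we write $\mathsf{wp}$. A determinization $C'$ of $C$ replaces the two guards of each choice by complementary strengthenings. It is *optimal* if $\mathsf{wp}[\![C']\!](f)=\mathsf{awp}[\![C]\!](f)$.

Our postexpectations are $[b=\operatorname{up}(x)]$ for $\mathit{Bet}_n$ and $\operatorname{up}(x)\cdot\operatorname{up}(x')$ for $\mathit{Search}_n$. Replacing $f$ by $1-f$ turns our bounds for these programs into bounds for minimization.

### 2.2 Rounding Trees

**Definition 2.1.** A *rounding tree* is a finite rooted tree with finitely many inputs. The values *available* at a node are the inputs and the values computed by its ancestors. Each inner node has one of four types:

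1. An *arithmetic node* computes a rational constant or $u\circ v$, for available $u,v$ and $\circ\in\{+,-,\cdot,/\}$.
2. A *rounding node* computes $\lfloor u\rfloor$ for an available $u$.
3. A *test node* branches on the sign of a polynomial with real coefficients in the available values.
4. A *coin node* branches left with probability $\min(1,\max(0,u))$ for an available $u$, and right otherwise.

Leaves carry output labels. The tree is *deterministic* if it has no coin nodes. Its *cost* is the largest number of rounding nodes on a path. △

Only roundings are charged, so cost is a lower bound on size. The cost of a guard is the least cost of a deterministic tree deciding it. The cost of an expectation is defined likewise, with leaves returning available values.

**Example 2.2.** A ceiling, an integer division, a remainder, or a congruence takes one rounding. Minima, maxima, and Boolean connectives are free. So is the guard $x\le(1+\sqrt5)/2$ from [Batz et al. 2024, Section 4.3]. An expression or circuit with $r$ distinct rounding subterms has cost at most $r$. Code with auxiliary variables and loops that always stops within $s$ of these operations unfolds into a tree of cost at most $s$. △

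## 3 A Bird's Eye View: Integers as Oracles

### 3.1 Problem Statement

For positive integers $x,z$, define the *digit tests*
$$\beta_k(x,z)=\operatorname{up}(x/z^k),\qquad \beta(x,z)=(\beta_1,\dots,\beta_N)\in\{0,1\}^N .$$
For even $z$, the bit $\beta_k$ says whether the $k$-th lowest digit of $x$ in base $z$ is at least $z/2$. Both programs ask a question about such bits, so our problem is:

> *How much can a rounding tree of cost $r$ learn about $\beta(x,z)$?*

A *decision tree* adaptively queries single bits of $w\in\{0,1\}^N$. A *parity tree* queries sums of bits modulo 2. A randomized parity tree may also flip coins of constant bias. *Depth* counts only queries.

### 3.2 First Step: Making Rounding Algebraic

Let $u(y)$ be a rational function over $\mathbb Q$, expanded in decreasing powers of $y$. If $y$ is a large factorial, the terms of positive degree are integers. Hence $\lfloor u(y)\rfloor$ is the sum of these terms plus a constant.

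On such inputs a rounding tree computes in a field of rational functions, and each rounding adds one generator. We hide the bits in the signs of infinitesimals. Counting generators then bounds the number of independent parities that the tree observes.

### 3.3 Second Step: Excluding Parities

To obtain exact bounds, we also hide generic coefficients $a_i$ in $x=\sum_i(\frac12+a_i)y^i$. This input satisfies
$$\frac{\partial x}{\partial a_{i+1}}=y\,\frac{\partial x}{\partial a_i}.$$
Arithmetic preserves this identity, and a rounding destroys it in at most one direction. As a result, a certain matrix of second derivatives has rank at most $2r$. Observing $s$ bits, even through their parity, forces that rank to be at least $2s$.

## 4 From Roundings to Parity Queries

**Theorem 4.1.** *Let $T$ be a rounding tree of cost $r$ with two inputs. Let $N\ge1$ and $\delta>0$. There is a randomized parity tree $D$ of depth at most $r$ with the following property. For every $w\in\{0,1\}^N$ there are positive integers $x,z$ with $\beta(x,z)=w$ such that $T(x,z)$ and $D(w)$ have total variation distance at most $\delta$.*

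We use indeterminates $y_1,\dots,y_{N+2}$ and write $z=y_{N+2}$. Order exponent vectors lexicographically, comparing the last coordinate first. The *degree* $\deg u\in\mathbb Z^{N+2}$ and the *leading coefficient* of a nonzero polynomial are those of its largest monomial. For quotients, degrees are subtracted and leading coefficients are divided. Put $\deg0=-\infty$.

A statement holds *eventually* if it holds at $y_i=K_i!$ for all sufficiently large $K_1$, all $K_2$ sufficiently large given $K_1$, and so on. Any finitely many eventual statements hold together at some tuple.

Call $P$ *integral* if $P=\sum_iP_i$ with $P_i\in y_i\cdot\mathbb Q(y_1,\dots,y_{i-1})[y_i]$.

**Lemma 4.2.**

1. *A nonzero real rational function $u$ is eventually defined and has the sign of its leading coefficient. If $\deg u<0$ and $\eta>0$, then eventually $|u|<\eta$.*
2. *Integral elements are eventually integers.*
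3. *Every rational function over $\mathbb Q$ equals $P+c+h$ with $P$ integral, $c\in\mathbb Q$, and $\deg h<0$.*

*Proof.* (1) For polynomials, use induction on the number of variables: once the earlier variables are fixed, the highest power of the last one dominates. The claim for quotients follows. For the second sentence, apply the first to $\eta\pm u$.

(2) Once $y_1,\dots,y_{i-1}$ are fixed, $P_i$ has rational coefficients and no constant term. A large factorial clears their denominators.

(3) Division with remainder in the last variable gives a polynomial without constant term, a function of the earlier variables, and a term of negative degree. Repeat on the second of these. ∎

*Proof of Theorem 4.1.* Put
$$X=y_{N+1}z^{N+1}+\sum_{k=1}^N\Big(\frac12-\frac1{y_k}\Big)z^k .$$
Let $\tau_w$ be the field automorphism that sends $y_k$ to $(-1)^{w_k}y_k$ for $k\le N$ and fixes the other variables. Eventually $\tau_wX$ is a positive integer, and
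$$\frac{\tau_wX}{z^k}=\text{integer}+\frac12-\frac{(-1)^{w_k}}{y_k}+O(1/z).$$
Thus eventually $\beta(\tau_wX,z)=w$. The map $\tau_w$ preserves degrees and integrality. On an element of degree $e$, it multiplies the leading coefficient by $(-1)^{e_1w_1+\dots+e_Nw_N}$.

*The simulation.* The tree $D$ runs $T$ on the formal input $(X,z)$. We maintain that, for each $w$ consistent with the answers so far, a formal value $u$ eventually corresponds to the numerical value $\tau_wu$.

For $u\ne0$, the eventual sign of $\tau_wu$ is determined by one parity of $w$. To find this sign, $D$ queries the parity, unless it is a linear combination of earlier queries. Nodes are treated as follows.

- Arithmetic is performed formally. At a test node, $D$ finds the sign and follows that branch.
- To round $u$, write $u=P+c+h$. If $c\notin\mathbb Z$ or $h=0$, return $P+\lfloor c\rfloor$. Otherwise find the sign of $\tau_wh$. Return $P+c$ if it is positive and $P+c-1$ if it is negative. This is correct by Lemma 4.2, applied to $\tau_wP$ and $\tau_wh$.
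- At a coin node, find the signs of $\tau_wu$ and $1-\tau_wu$. Unless both are positive, the move is forced. If both are positive, then $\deg u\le0$, since otherwise Lemma 4.2 would give $|1/\tau_wu|<1$ eventually. So $u=c+h$ with $c\in[0,1]$ and $\deg h<0$. Flip a coin of bias $c$.

Fix $\eta>0$ so that $\eta$ times the height of $T$ is at most $\delta$. Eventually each true bias is within $\eta$ of the simulated one. There are only finitely many words $w$ and paths, so one tuple satisfies all the eventual statements used. Coupling the coins gives the claimed distance.

*The depth.* Fix a path, and let $P^{(1)},\dots,P^{(s)}$ with $s\le r$ be the integral parts arising from its roundings. Every element whose sign is requested lies in
$$E=\mathbb R(z,X,P^{(1)},\dots,P^{(s)}),$$
a field of transcendence degree at most $r+2$ over $\mathbb R$.

Elements with linearly independent degrees are algebraically independent, because distinct monomials in them have distinct degrees and cannot cancel. Hence the group $\Gamma=\deg(E\setminus\{0\})$ has rank at most $r+2$.

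The vectors $\deg z$ and $\deg X$ are independent and vanish in the first $N$ coordinates. The projection of $\Gamma$ to these coordinates is therefore a subgroup of $\mathbb Z^N$ of rank at most $r$. It has at most $r$ generators, and their reductions modulo 2 span all requested parities. Since $D$ asks only independent parities, it asks at most $r$. ∎

## 5 From Roundings to Single Queries

**Theorem 5.1.** *Let $T$ be a deterministic rounding tree of cost $r$ with two inputs, and let $N\ge1$. There is a decision tree $D$ of depth at most $r$ with the following property. For every $w\in\{0,1\}^N$ there are positive integers $x,z$ with $\beta(x,z)=w$ and $T(x,z)=D(w)$.*

Conversely, one rounding suffices to evaluate any $\beta_k$. So **for every function or search problem on $\beta(x,z)$, the least cost of a deterministic rounding tree equals the least depth of a decision tree.**

### 5.1 Two Rank Bounds

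Let $m=2N+1$, $F=\mathbb R(a_1,\dots,a_m)$, and $\partial_i=\partial/\partial a_i$. We regard $F(y)$ as a subfield of the Laurent series field $F((1/y))$. For a series $u$, let $u_k$ be its coefficient of $y^k$ and $\operatorname{lc}(u)$ its highest nonzero coefficient. Put
$$\pi u=\sum_{k\ge1}u_ky^k,\qquad X=\sum_{i=1}^m\Big(\frac12+a_i\Big)y^i .$$
For nonzero $g\in F$, define a $2N\times2N$ matrix over $F$ by
$$\Delta(g)_{ij}=\Lambda_{i+1,j}-\Lambda_{i,j+1},\qquad\text{where}\quad\Lambda_{ij}=\partial_i\Big(\frac{\partial_jg}{g}\Big).$$

**Lemma 5.2.** *Let $E_0=\mathbb R(y,X)$ and $E_i=E_{i-1}(\pi c^{(i)})$, where $c^{(i)}\in E_{i-1}$. Every nonzero $u\in E_r$ satisfies $\operatorname{rank}\Delta(\operatorname{lc}u)\le2r$.*

*Proof.* See Appendix A.1. ∎

Write $t_k=a_{2k}$. Fix a priority order on $\{1,\dots,N\}$, and order $\mathbb Z^N$ lexicographically, comparing coordinates of higher priority first. View a nonzero $P\in\mathbb R[a]$ as a polynomial in $t_1,\dots,t_N$, and let $\nu(P)$ be its *least* exponent vector. Setting $\nu(P/Q)=\nu(P)-\nu(Q)$ and $\nu(0)=\infty$ gives a valuation on $F$.

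**Lemma 5.3.** *If $g\neq0$ and $\nu(g)$ has $s$ nonzero coordinates, then $\operatorname{rank}\Delta(g)\ge2s$.*

*Proof.* See Appendix A.2. ∎

### 5.2 Proof of Theorem 5.1

Let $\Omega\subseteq\mathbb R^m$ be open. Call $g\in F$ *regular* if its reduced denominator has no zero in $\Omega$. Call $u\in F(y)$ regular if it is a quotient of polynomials in $y$ with regular coefficients and monic denominator.

Regular elements form a ring. Long division shows that their Laurent coefficients are regular, and that substituting $a=q\in\Omega$ commutes with expansion. In particular, $\pi$ preserves regularity. If $u$ is regular and $\operatorname{lc}(u)$ has no zero in $\Omega$, then $1/u$ is regular, and $u(q,y)$ has the sign of $\operatorname{lc}(u)(q)$ for large $y$.

For $S\subseteq\{1,\dots,N\}$, let
$$H_S=\{q\in\mathbb R^m: q_{2k}=0\text{ for all }k\notin S\}.$$
A point $q$ *agrees* with $w_k=1$ if $q_{2k}>0$, and with $w_k=0$ if $q_{2k}<0$.

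The tree $D$ runs $T$ on the formal input $(X,y^2)$. It keeps the set $S$ of queried indices and an open set $\Omega$, subject to three invariants:

- **(I1)** $\Omega\subseteq(-\frac12,\frac12)^m$ meets $H_S$, and all its points agree with the answers so far.
- **(I2)** All computed formal values are regular and belong to $\mathbb Q(a,y)$.
- **(I3)** For every rational $q\in\Omega$ and all large $K$, the run of $T$ on $(X(q,K!),K!^2)$ reaches the current node. Each formal value $u$ corresponds to the numerical value $u(q,K!)$.

Initially $S=\emptyset$ and $\Omega=(-\frac12,\frac12)^m$. Shrinking $\Omega$ preserves (I2) and (I3). All choices below are fixed as functions of the answers so far.

*Finding a sign.* Let $u$ be regular. If $u=0$, its sign is zero. Otherwise write $\operatorname{lc}(u)=P/Q$ in lowest terms. Choose an inclusion-minimal $S'\supseteq S$ such that $P$ does not vanish identically on $H_{S'}$. Such a set exists because $H_{\{1,\dots,N\}}=\mathbb R^m$. Query the indices in $S'\setminus S$.

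The points of $\Omega\cap H_{S'}$ that agree with the new answers form a relatively open subset of $H_{S'}$. It is nonempty, since we can perturb a point of $\Omega\cap H_S$. It therefore contains a point $p$ with $P(p)\ne0$.

Replace $S$ by $S'$. Shrink $\Omega$ around $p$ until all its points agree with the answers and $P/Q$ has constant nonzero sign. Return this sign.

*Simulating a node.* Constants, sums, differences, and products are computed formally. At a test node, find the sign. Before a division, find the sign of the divisor. Afterwards the divisor is zero or has a regular inverse.

To round $u$, choose $p\in\Omega\cap H_S$ and an integer $M$ with $|u_0(p)-M|<1$. Shrink $\Omega$ around $p$ until this inequality holds throughout. Then find the sign of $v=u-\pi u-M$.

For rational $q\in\Omega$ and large $K$, the number $(\pi u)(q,K!)$ is an integer and $|v(q,K!)|<1$. So the result is $\pi u+M$ if the sign is nonnegative, and $\pi u+M-1$ otherwise.

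*Correctness.* At a leaf, output its label. Let $w$ be any word consistent with the answers. By (I1), some rational $q\in\Omega$ agrees with all bits of $w$. For large $K$, the numbers $x=X(q,K!)$ and $z=K!^2$ are positive integers, and
$$x/z^k=\text{integer}+\tfrac12+q_{2k}+O(1/K!).$$
Thus $\beta(x,z)=w$, and (I3) gives $T(x,z)=D(w)$.

*The depth.* Fix a path. Let $u^{(1)},\dots,u^{(\ell)}$ be the nonzero elements whose signs were found. Write $g_j=\operatorname{lc}(u^{(j)})=P_j/Q_j$ in lowest terms. Let $\emptyset=S_0\subseteq\dots\subseteq S_\ell$ be the successive query sets.

Give later queries higher priority, and unqueried indices the highest. A polynomial that does not vanish identically on $H_{S_j}$ has an exponent vector supported in $S_j$. By the choice of priorities, its least exponent vector is then supported in $S_j$ as well.

When $u^{(j)}$ was considered, $Q_j$ had no zero in $\Omega$, which met $H_{S_{j-1}}$. Hence $\nu(Q_j)$ is supported in $S_{j-1}$. Similarly, $\nu(P_j)$ is supported in $S_j$, and minimality of $S_j$ makes it positive throughout $S_j\setminus S_{j-1}$. Consequently,
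$$\nu(g_j)\text{ is zero outside }S_j\text{ and positive on }S_j\setminus S_{j-1}.$$

Choose positive integers $\lambda_\ell,\dots,\lambda_1$ in this order, each sufficiently large. Then $\sum_j\lambda_j\nu(g_j)$ is positive on all of $S_\ell$. This vector is $\nu(\operatorname{lc}u)$ for $u=\prod_j(u^{(j)})^{\lambda_j}$.

The path applies $\pi$ at most $r$ times, so both rank bounds apply:
$$2|S_\ell|\le\operatorname{rank}\Delta(\operatorname{lc}u)\le2r .$$
Hence $D$ makes at most $r$ queries. ∎

## 6 Lower Bounds for pGCL Programs

Throughout this section, $n\ge1$ and $N=2^n$. Variables not mentioned in an initial state are zero.

### 6.1 The Exact Price of Determinizing a Bet

Let $\mu=\frac1N\sum_k\beta_k(x,z)$. The two branches of $\mathit{Bet}_n$ have preexpectations $\mu$ and $1-\mu$. The transformation of Batz et al. compares them, using $N$ distinct rounding subterms.

**Theorem 6.1.**

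1. *If a determinization of $\mathit{Bet}_n$ has a guard of cost $r$, then on some positive integers $x,z$ it wins with probability at most $\lceil r/2\rceil/N$. The other bet wins there with probability at least $1-\lceil r/2\rceil/N$.*
2. *For $r\le N$, some guard of cost at most $r$ wins with probability at least $\lceil r/2\rceil/N$ on every input.*
3. *The least cost of an optimal guard is exactly $2^n-1$.*

*Proof.* (1) Apply Theorem 5.1 to the guard. Answer the queries of $D$ alternately with 0 and 1, and set all unqueried bits opposite to the resulting bet. At most $\lceil r/2\rceil$ bits of this word equal the bet. The theorem supplies the input.

(2) Bet on a majority value among $\beta_1,\dots,\beta_r$.

(3) If $r\le N-2$, part (1) gives a winning probability below $\frac12$, which is not optimal. For $r=N-1$, part (2) always wins with probability at least $\frac12$. Such a bet is optimal, since the two winning probabilities sum to one. ∎

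**Example 6.2 (Randomization is exponentially more succinct).** A randomized strategy can sample $s$ exponents by running the rest of the program on copies of $x$ and $z$. It then bets on the majority of the sampled bits. Let $\hat\mu$ be their mean. A wrong bet loses $2|\mu-\frac12|\le2|\hat\mu-\mu|$ against the optimum, so the expected loss is at most $2\sqrt{\operatorname{Var}\hat\mu}\le1/\sqrt s$.

Thus $\lceil\varepsilon^{-2}\rceil$ roundings and $O(n/\varepsilon^2)$ operations give additive error $\varepsilon$ on every input. By Theorem 6.1, a determinization needs $\Omega(2^n)$ roundings for every fixed $\varepsilon<1$. △

### 6.2 Searching with Memory and Randomization

A *strategy of cost $r$* for $\mathit{Search}_n$ is a rounding tree of cost $r$ that reads the initial state and outputs the exponent $k$. This covers every determinization whose $n$ guards have total cost at most $r$. It also covers replacing the choices by loop-free probabilistic code with auxiliary variables. In both cases, we simply unfold the resulting program.

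Consider words consisting of $N$ pairs of bits. Under the distribution $\rho_k$, pair $k$ equals $(1,1)$. Independently in each other pair, a uniformly chosen position holds a fair bit and the other position holds 0.

**Lemma 6.3.** *Every randomized parity tree $D$ of depth at most $r$ satisfies $\sum_{k=1}^N\Pr_{w\sim\rho_k}[D(w)=k]\le2r+1$.*

*Proof.* See Appendix A.3. ∎

**Theorem 6.4.** *For every strategy of cost $r$ for $\mathit{Search}_n$, there are positive integers $x,x',z$ at which the optimal winning probability is $1$ and the strategy wins with probability at most $(2r+2)/2^n$.*

*Proof.* Define a tree on two inputs $(x,y)$ that sets $x'=xy$ and $z=y^2$ and then runs the strategy. Exponent $k$ wins exactly if
$$\beta_{2k-1}(x,y)=\beta_{2k}(x,y)=1 .$$
Apply Theorem 4.1 with $2N$ bits and $\delta=1/N$. By Lemma 6.3, there are $k$ and $w$ in the support of $\rho_k$ with $\Pr[D(w)=k]\le(2r+1)/N$. On the input supplied for $w$, exponent $k$ is the unique winning choice. Adding $\delta$ gives the bound. ∎

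The $i$-th guard produced by Batz et al., for $0\le i<n$, inspects the $2^{n-i}$ remaining exponents with two roundings each. Their total cost is below $4N$. It is thus within a constant factor of the cost of any strategy that guarantees a fixed positive fraction of the optimum.

### 6.3 Loop Invariants

Turn $\mathit{Bet}_n$ into one fixed program by making $n$ a variable and replacing the repetition by

```
while n ≥ 1 → { {x := x/z} [1/2] {skip};  z := z·z;  n := n−1 } ⟨I⟩
```

This program always terminates and its postexpectation is bounded. It therefore lies in a class for which the invariant-based method is complete [Batz et al. 2024, Section 6.2]. The annotation $I$ certifies the bound $\max(I_0,I_1)$, where $I_j=I[b\mapsto j,\ x\mapsto x/z]$.

**Corollary 6.5.** *Suppose $I$ is a lower bound on the loop's weakest preexpectation. Fix $n\ge1$. If $\max(I_0,I_1)\ge\delta$ on all states with this $n$, then $I$, restricted to this $n$, has cost at least $\delta2^n$.*

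*Proof.* Suppose the cost is $r$. Betting on 1 exactly when $I_1\ge I_0$ costs at most $2r$ and wins with probability at least $\max(I_0,I_1)$. Theorem 6.1 gives $\delta\le r/2^n$. ∎

So no single expression over our operations certifies a positive constant for all $n$, whichever sound proof rule is used. The true optimum is always at least $\frac12$.

### 6.4 On the Necessity of the Assumptions

*Unbounded inputs.* Every finite integer table can be evaluated with a constant number of operations from $\{+,-,\cdot,\operatorname{div}\}$, given suitable constants [Lürwer-Brüggemeier and Ziegler 2008, Corollary 6]. On any fixed finite set of integer inputs, $\mathit{Bet}_n$ therefore has an optimal guard of constant size. The hard inputs must depend on the guard.

*No exponentiation.* Every Kalmár elementary function on $\mathbb N$ is a composition of constants, addition, truncated subtraction, multiplication, integer division, and exponentiation [Mazzanti 2002]. The optimal bet and the least winning exponent are elementary functions of $n$ and the integer inputs. With exponentiation, each is given by one fixed term, so both bounds fail on integer inputs.

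## 7 Related Work

*Size of Strategies.* Liberatore [2004] shows that optimal policies of succinct finite MDPs have no polynomial-size circuits in general, unless the polynomial hierarchy collapses. An unconditional version for loop-free Boolean programs would prove $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$, since their optimal guards are computable in polynomial space. Koiran and Perifel [2009] establish a related barrier for polynomial arithmetic over the reals. Our bounds are unconditional and tight, but they concern unbounded variables with rounding.

Decision diagrams compress preexpectations and value functions in practice [Sanner et al. 2011; Basgöze et al. 2026]. Diagrams whose terms use our operations unfold into rounding trees, so the bounds apply to them.

*Computation with Rounding.* The closest techniques are those of Just et al. [1989], Mansour et al. [1991], and van den Dries and Moschovakis [2009]. They prove lower bounds for integer problems in the presence of division. The idea of choosing highly divisible inputs, on which rounding becomes algebraic, comes from this line of work. We are not aware of an earlier equality between the number of roundings and query complexity, or of a simulation by parity trees.

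*Other Ingredients.* The depth bound in Theorem 4.1 uses the classical dimension inequality for valuations, and its sign changes are an instance of the Baer–Krull correspondence [Engler and Prestel 2005]. The matrix $\Delta$ applies displacement rank [Kailath et al. 1979] to a Hessian. Hessian rank is a lower-bound tool in [Mignon and Ressayre 2004]. Working near a point where many sign conditions meet is in the spirit of Rabin [1972]. Lemma 6.3 uses a masking argument known from lifting to parity trees [Podolskii and Shekhovtsov 2025; Byramji and Impagliazzo 2025], and we claim no novelty for it.

## 8 Conclusion & Future Work

For guards with arithmetic and rounding over unbounded variables, determinization has an inherently exponential price. On $\mathit{Bet}_n$, the weakest preexpectation construction misses the minimum by one rounding. On $\mathit{Search}_n$, it is optimal up to a constant factor even against approximate, randomized strategies with memory.

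We leave open whether Theorem 4.1 holds with single queries in place of parities. It is also open whether the bounds survive bitwise operations, or irrational constants inside roundings.

## A Omitted Proofs

### A.1 Proof of Lemma 5.2

The $\partial_i$ act coefficientwise on $F((1/y))$. They are derivations that commute with each other and with the $F$-linear map $\pi$. For $\alpha,\gamma\in F^{2N}$, define
$$A_\alpha u=\sum_i\alpha_i\partial_iu,\qquad A^+_\alpha u=\sum_i\alpha_i\partial_{i+1}u,$$
$$B_{\alpha\gamma}u=\sum_{i,j}\alpha_i\gamma_j\big(\partial_{i+1}\partial_ju-\partial_i\partial_{j+1}u\big).$$

Let $W$ consist of all $\alpha$ such that $A_\alpha$ annihilates the constant coefficients $c^{(1)}_0,\dots,c^{(r)}_0$. This is an $F$-subspace of codimension at most $r$. Call $u$ *balanced* if, for all $\alpha,\gamma\in W$,
$$\text{(a)}\quad A^+_\alpha u=yA_\alpha u\qquad\text{and}\qquad\text{(b)}\quad B_{\alpha\gamma}u=0 .$$

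*The balanced elements form a field.* Both conditions are additive. The product and quotient rules show that (a) is preserved by products and inverses. Moreover,
$$\begin{aligned}B_{\alpha\gamma}(uv)={}&vB_{\alpha\gamma}u+uB_{\alpha\gamma}v+(A^+_\alpha u)(A_\gamma v)+(A_\gamma u)(A^+_\alpha v)\\&-(A_\alpha u)(A^+_\gamma v)-(A^+_\gamma u)(A_\alpha v).\end{aligned}$$
If $u$ and $v$ satisfy (a), the last four terms cancel. This proves (b) for products. Taking $v=1/u$ proves it for inverses.

*All of $E_r$ is balanced.* Real constants and $y$ are balanced. So is $X$, since $\partial_iX=y^i$. Suppose $c=c^{(i)}$ is balanced. Then $B_{\alpha\gamma}\pi c=\pi B_{\alpha\gamma}c=0$. Using the identity $\pi(yv)=y(\pi v+v_0)$ and the definition of $W$, we also get
$$A^+_\alpha\pi c=\pi(yA_\alpha c)=yA_\alpha\pi c+yA_\alpha c_0=yA_\alpha\pi c .$$
So $\pi c$ is balanced, and the claim follows by induction on $i$.

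*The rank.* Let $g=u_d$ be the leading coefficient of $u\in E_r$. Comparing coefficients of $y^{d+1}$ in (a) gives $A_\alpha g=0$. Comparing coefficients of $y^d$ in (b) gives $B_{\alpha\gamma}g=0$. Hence, for $\alpha,\gamma\in W$,
$$\alpha^{\mathsf T}\Delta(g)\gamma=\frac{B_{\alpha\gamma}g}{g}-\frac{(A^+_\alpha g)(A_\gamma g)-(A_\alpha g)(A^+_\gamma g)}{g^2}=0 .$$
Thus $\Delta(g)$ maps $W$ into its annihilator, which has dimension at most $r$. A complement of $W$ contributes at most $r$ further dimensions to the image. ∎

### A.2 Proof of Lemma 5.3

Let $\mathcal O=\{h:\nu(h)\ge0\}$ and $\mathfrak m=\{h:\nu(h)>0\}$. Then $\mathcal O/\mathfrak m$ is a field of characteristic zero, and every $t_k$ lies in $\mathfrak m$. With $e=\nu(g)$, write
$$g=c\,t_1^{e_1}\cdots t_N^{e_N}(1+h),$$
where $h\in\mathfrak m$ and $c\ne0$ depends only on the variables $a_i$ with odd $i$.

Put $\sigma_i=1$ for odd $i$ and $\sigma_{2k}=t_k$, and let $\theta_i=\sigma_i\partial_i$. On polynomials, $\theta_i$ creates no new exponent vector in the $t_k$, so it does not lower $\nu$. By the quotient rule, the same holds on $F$. In particular, $\theta_i$ preserves $\mathcal O$ and $\mathfrak m$, and $\theta_jg/g\in\mathcal O$. For even indices,
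$$\frac{\theta_{2l}g}{g}=e_l+\frac{\theta_{2l}h}{1+h}\in e_l+\mathfrak m .$$
The product rule gives
$$\sigma_i\sigma_j\Lambda_{ij}=\theta_i\Big(\frac{\theta_jg}{g}\Big)-[\,i=j\text{ and }j\text{ is even}\,]\cdot\frac{\theta_jg}{g}.$$
Therefore $\sigma_i\sigma_j\Lambda_{ij}\in\mathcal O$ for all $i,j$, and
$$t_kt_l\Lambda_{2k,2l}\equiv-e_k[k=l]\pmod{\mathfrak m}.$$

The block of $\Delta(g)$ with rows $2k-1,2k$ and columns $2l-1,2l$ is
$$\begin{pmatrix}\Lambda_{2k,2l-1}-\Lambda_{2k-1,2l}&\Lambda_{2k,2l}-\Lambda_{2k-1,2l+1}\\ \Lambda_{2k+1,2l-1}-\Lambda_{2k,2l}&\Lambda_{2k+1,2l}-\Lambda_{2k,2l+1}\end{pmatrix}.$$
Multiply these rows by $t_k$ and these columns by $t_l$, for all $k$ and $l$. This preserves the rank. Every term with an odd index now has a spare factor $t_k$ or $t_l$, and so lies in $\mathfrak m$.

Modulo $\mathfrak m$, the scaled matrix is thus block diagonal with blocks
$$\begin{pmatrix}0&-e_k\\ e_k&0\end{pmatrix}.$$
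Exactly $s$ of them are invertible. Some minor of order $2s$ is therefore nonzero modulo $\mathfrak m$, and hence nonzero. ∎

### A.3 Proof of Lemma 6.3

By averaging, we may assume that $D$ is deterministic. We generate its input from $\rho_k$ lazily. Initially all pairs are *closed*. We maintain two properties:

- Every bit of an open pair is a known affine function, over $\mathbb F_2$, of the closed bits.
- Given the history, the closed pairs have their original product distribution.

To answer a query, rewrite it as an affine function $\varphi$ of the closed bits. While $\varphi$ is not constant, open the first pair on which it depends. If this is pair $k$, abort. Otherwise draw the position of the pair's fair bit $\xi$, and substitute 0 for its other bit. There are two cases.

1. The function $\varphi$ depends on $\xi$, say $\varphi=\xi+\psi$. Then $\varphi$ is a fair bit independent of the remaining closed pairs. Draw its value $\eta$ and substitute $\xi=\eta+\psi$ everywhere. This answers the query.
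2. The function $\varphi$ does not depend on $\xi$. Draw $\xi$, substitute it everywhere, and continue.

Both cases preserve the two properties. At each opening, the first case has conditional probability at least $\frac12$.

Now run the procedure with no distinguished pair, so that it never aborts. Let $U$ be the set of opened pairs and $k^*$ the output. Each query opens at most two pairs in expectation, so $\mathbb E|U|\le2r$.

With the same random draws, the run for $\rho_k$ is identical to this run unless $k\in U$. Hence
$$\sum_k\Pr_{w\sim\rho_k}[D(w)=k]\le\sum_k\Pr\big[k\in U\cup\{k^*\}\big]\le\mathbb E|U|+1\le2r+1 .\qquad∎$$
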